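# HOW SMALL GRADIENT HISTORY GETS: EXACT RATES FOR CALIBRATED SCORE REPULSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Monte Carlo runs have finite gradient budgets, so a guarantee for a tunable sampler should hold at the budget and parameters in use. We ask how the running score average of score repulsion depends jointly on the horizon $n$, the tilt strength $\alpha_n$, and the cap radius $r$. The existing finite horizon theorem has constants that depend on the strength, shows no gain for a capped tilt on an unbounded domain, and was verified only on a torus. For the Metropolis adjusted Langevin algorithm (MALA) on any smooth strongly log concave target, we prove that the mean squared score history has exact order

$$\frac{1}{n\,(1+\min\{\alpha_n,\ nr^2,\ n\})}.$$

No mixing or stability condition is assumed. The upper and lower bounds hold from the first step, uniformly in strength, warmup, and caps below a fixed radius, and they extend to all higher moments. For Gaussian targets they hold for every cap, including no cap. No other rule with equally small tilts has a better order. The upper bounds follow from a general theorem whose numerical constant depends only on the moment order. For quartic targets, we show that the capped method has no polynomial mean square rate.

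## 1 INTRODUCTION

Gradient based samplers evaluate the score, the gradient of the log density, at every step. The score has mean zero under the target, so its running average measures an error that the sampler can observe. Feeding that average back into the transitions can reduce it. We determine by how much.

Doshi et al. (2023) used repulsion from past visits to lower asymptotic variance on finite graphs. Hu et al. (2026a) replaced visit counts by the score history and introduced an exponential tilt of strength $\alpha$. For fixed $\alpha$, under a uniform drift assumption, they proved a central limit theorem with history covariance $O(1/\alpha)$. Hu et al. (2026b) extended it to matrix weights. Faster rates are known on finite sets. McNulty & Raban (2026) interpolate between errors $n^{-1/2}$ and $n^{-1}$ using exact draws from a reweighted law. Ding & Anantharam (2026) obtain error $O(\sqrt{\log n}/n)$ for a self avoiding walk.

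The closest result is Theorem 1 of Anonymous (2026), who added spectral warmup and a radial cap. That theorem bounds the mean squared history by $O(1/n)$, with constants that depend on the strength. Its step condition requires $n$ to be at least of order $\alpha$. With the cap on an unbounded domain, its contraction factor equals that of the untilted chain. Its hypotheses are not verified for MALA, the kernel used by the method.

We use a cancellation: the cap weakens the restoring drift and the errors due to correlated transitions by the same factor. We retain this factor along each trajectory. Our contributions are:

1. A moment bound with explicit dependence on strength and cap, valid at every horizon (Theorem 1). It is sharp in dimension for exact isotropic Gaussian draws.
2. The exact order of the history for MALA, under conditions on the target and step size alone (Theorem 2). For Gaussian targets, neither warmup nor a cap is needed.
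3. A lower bound for every bounded adaptive tilt rule (Proposition 2), and a proof that the $O(1/n)$ rate fails on quartic targets (Proposition 4).

## 2 Score repulsion with a capped tilt

### 2.1 History, tilt, and admissible schedules

Write $|\cdot|$ for the Euclidean norm and $\|Y\|_p=(\mathbb E|Y|^p)^{1/p}$. Let $\pi\propto e^{-U}$ be a density on $\mathbb R^d$ with score $s=-\nabla U$. Define the tilted law $\pi_u\propto\pi e^{-u\cdot s}$ and its mean score $S(u)=\pi_u(s)$. Given kernels $P_u$ preserving $\pi_u$, the sampler draws $X_{k+1}\sim P_{u_k}(X_k,\cdot)$, where

$$\theta_0=0,\qquad \theta_{k+1}=(1-a_k)\theta_k+a_ks(X_{k+1}),\qquad u_k=\Pi_r(\alpha_k\theta_k).\tag{1}$$

Here $\Pi_r$ projects onto the centered ball of radius $r\in(0,\infty]$. A deterministic schedule is *admissible* if $a_0\in(0,1]$, $a_k\in(0,1)$ for $k\ge1$, and

$$a_{k+1}^{-1}\le a_k^{-1}+1,\qquad 0<\alpha_k\le\alpha_{k+1}\le(1+a_k)\alpha_k.\tag{2}$$

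Constant weights qualify. So do polynomially decaying weights with exponent below one and a sufficiently large offset.

The *standard weights* are $a_k=1/(k+1)$. They give $n\theta_n=T_n:=\sum_{k=1}^ns(X_k)$. With these weights, the spectral warmup of Anonymous (2026),

$$\alpha_k=\frac{k+1}{c\widehat\Lambda+(k+1)/\bar\alpha},$$

is admissible for all positive $c,\widehat\Lambda,\bar\alpha$. Fixed strength ($c=0$) and linear growth ($\bar\alpha=\infty$) are also admissible. We condition on any preliminary run used to choose the parameters.

### 2.2 The Langevin implementation

MALA proposes $y$ from $q_0(\cdot\mid x)=\mathcal N(x+\frac h2s(x),hI)$. The tilt enters only through the acceptance probability

$$\mathsf a_u(x,y)=1\wedge\frac{\pi_u(y)q_0(x\mid y)}{\pi_u(x)q_0(y\mid x)}.\tag{3}$$

We place the minimizer of $U$ at zero, fix $X_0=x_0$, and consider

$$U\in C^2,\qquad 0\prec\mu I\preceq\nabla^2U\preceq LI,\qquad 0<h<4/L.\tag{4}$$

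This covers Gaussian targets and linear, logistic, and probit regression with Gaussian priors. For a radius $r_0<\infty$, set

$$\varepsilon=\exp\Big\{-\frac{L(4r_0^2+hd)}{4-hL}\Big\}.$$

We call a constant *polynomial* if it is bounded by a polynomial in $d$, $L$, $1/\mu$, $1/h$, $1/(4-hL)$, $r_0$, $|x_0|$, and $1/\varepsilon$. The polynomial may depend on the moment order. If $h\le1/(Ld)$ and $r_0\le L^{-1/2}$, then $1/\varepsilon\le e^{5/3}$. For caps of order $\sqrt d$, $1/\varepsilon$ can be exponential in $d$.

## 3 Exact rates over finite horizons

The tilt equals $\tilde\alpha_k\theta_k$, where $\tilde\alpha_k=\min\{\alpha_k,r/|\theta_k|\}$ is the effective strength. The same factor controls its increments.

**Lemma 1 (Tilt increments).** For an admissible schedule,

$$|u_{k+1}-u_k|\le2a_k\tilde\alpha_k\big(|s(X_{k+1})|+|\theta_k|+|\theta_{k+1}|\big).$$

Stochastic approximation usually handles correlations through a Poisson equation (Andrieu et al., 2005; Haque & Maguluri, 2025). We need only an inequality. In the next assumption and theorem, $(X_k)$ is any process adapted to a filtration $(\mathcal F_k)$, and $\theta_k,u_k$ are defined by (1). Any inner product may be used, provided the cap uses its norm.

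**Assumption 1 (Corrected drift with moments of order $q$).** There are measurable maps $G_u$ for $|u|\le r$, a constant $\kappa>0$, and a function $K\ge\kappa$ such that $|G_u(x)-G_v(x)|\le K(x)|u-v|$. Write

$$s(X_{k+1})+G_{u_k}(X_{k+1})-G_{u_k}(X_k)=b_k+M_{k+1},\tag{5}$$

where $b_k$ is the conditional mean given $\mathcal F_k$. For positive constants $\sigma,B,\bar K$ and all indices up to the horizon,

$$u_k\cdot b_k\le-\kappa|u_k|^2,\qquad |b_k|\le K(X_k)|u_k|,\tag{6}$$

$$\|M_k\|_q\le\sigma,\qquad \|s(X_k)\|_q\vee\|G_{u_k}(X_k)\|_q\le B,\qquad \|K(X_k)\|_q\le\bar K.\tag{7}$$

If $g_u-P_ug_u=s-S(u)$ and $G_u=P_ug_u$, then $b_k=S(u_k)$. Since $S(0)=0$ and $DS(u)=-\mathrm{Cov}_{\pi_u}(s)$, upper and lower bounds on the score covariance then give (6).

**Theorem 1 (History bound for every strength and cap).** Let $p\ge2$ and $n\ge1$. Suppose the schedule is admissible and Assumption 1 holds with $q=2p+4$. Set

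$$m_n=1+\min\Big\{\kappa\alpha_n,\ \frac{\kappa^2r^2}{\sigma^2a_{n-1}}\Big\},\qquad H=\frac{\bar K(B+\sigma)}{\kappa}.$$

Then, with $C_p$ depending only on $p$,

$$\|\theta_n\|_p\le C_p\Big(\sigma\sqrt{\frac{a_{n-1}}{m_n}}+Ha_{n-1}\Big).\tag{8}$$

For a capped tilt on an unbounded domain, the earlier theorem has $m_n=1$. Here the full factor $1+\kappa\alpha_n$ survives up to an explicit threshold set by the cap. The remainder contains no factor of the strength.

The two sets of abstract hypotheses are not nested. We use the algorithm's initialization $\theta_0=0$, condition (2), higher moments, and a pointwise Lipschitz bound. We do not require small steps, an exact Poisson solution, or almost surely bounded conditional variances. In the earlier paper's torus example, the Poisson solutions are bounded and uniformly Lipschitz in $u$, so Theorem 1 applies for every $p$. It also applies to MALA.

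**Proposition 1 (Verification for MALA on $\mathbb R^d$).** Under (4), Assumption 1 holds for every $q$, every admissible schedule, and every $r\le r_0$. The constants $\sigma,B,\bar K,1/\kappa$ are polynomial and do not depend on the horizon, the schedule, or $r$.

Our main result identifies the order of the error. Define

$$\mathcal E_n=\frac1{n\,(1+\min\{\alpha_n,nr^2,n\})}.$$

**Theorem 2 (Exact order of the MALA score history).** Assume (4), use standard weights, and let $p\ge2$. For every admissible strength schedule and every $n\ge1$,

$$C^{-1}\mathcal E_n\le\|\theta_n\|_2^2\le\|\theta_n\|_p^2\le C\,\mathcal E_n\tag{9}$$

in each of the following cases.

(a) The cap satisfies $0<r\le r_0$. The constant $C$ is polynomial and does not depend on $n$, the schedule, or $r$.

(b) The target is $\mathcal N(0,Q^{-1})$ and $0<r\le\infty$. The constant $C$ depends only on $Q,h,x_0,p$.

Thus increasing the strength helps until $\alpha_n$ reaches $n\min\{r^2,1\}$. Further increases change the error by at most a constant factor. A fixed cap with linearly growing strength gives mean squared history of order $n^{-2}$. Part (a) also holds with a fixed preconditioner (Appendix B.3).

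Part (b) needs a separate argument, because acceptance at the mode of $\pi_u$ tends to zero as $|u|\to\infty$. For large tilts, we show that rejections themselves create a restoring drift. Anonymous (2026) found that strong uncapped tilts amplify the early history under exact Gaussian draws. Under the transitions (3), the mean squared history is at most $C/n$, however strong the tilt.

The lower bound does not depend on the feedback rule (1).

**Proposition 2 (A lower bound for all tilt rules).** Assume (4). Run MALA with any adapted tilts satisfying $|u_k|\le r_0$, and set $\eta_n^2=\max_{n/2\le k\le n}\mathbb E\min\{|u_k|^2,1\}$. For a polynomial constant $C$,

$$\mathbb E|T_n/n|^2\ge\frac1{Cn(1+n\eta_n^2)}.\tag{10}$$

Rule (1) satisfies $n\eta_n^2\le C\min\{\alpha_n,nr^2,n\}$ (Appendix D.2). For every parameter choice, it therefore has the best order available at its mean squared tilt size.

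### 3.1 Exact Gaussian draws and the scale of the cap

Exact draws show that (8) has the correct dependence on dimension.

**Proposition 3 (Sharpness in dimension).** Let $\pi=\mathcal N(0,\kappa^{-1}I)$, $P_u(x,\cdot)=\pi_u$, and $r=\delta\sqrt{d/\kappa}$ with $0<\delta\le\delta_0$. For standard weights and admissible strengths,

$$\mathbb E|\theta_n|^2\asymp\frac{\kappa d}{n(1+\min\{\kappa\alpha_n,n\delta^2\})},$$

with constants depending only on $\delta_0$.

In this model, an error of order $\kappa/n^2$ per coordinate, uniformly in $n$ and $d$, requires $\delta$ to stay bounded away from zero. The scale $\sqrt{d/\widehat\Lambda}$ chosen by Anonymous (2026), where $\widehat\Lambda$ estimates $\kappa$, is therefore the smallest that permits this rate.

### 3.2 Quartic targets

The upper Hessian bound in (4) cannot simply be removed. MALA can fail to be geometrically ergodic for light tails (Roberts & Tweedie, 1996), and a capped tilt does not remove the long rejection runs.

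**Proposition 4 (No polynomial rate).** Let $U(x)=\frac12x^{\mathsf T}Qx+\frac\lambda4\sum_jx_j^4$ with $Q\succ0$ and $\lambda>0$. Run MALA from $x_0$ with any $h>0$, any finite cap, and standard weights. For some $C$ and all large $n$,

$$\mathbb E|\theta_n|^2+\mathbb E|\theta_{2n}|^2\ge\exp\{-C(\log n)^{2/3}\}.$$

Hence the hypotheses of the earlier $O(1/n)$ theorem cannot hold on that paper's quartic benchmarks. This statement concerns rare events in long runs and does not contradict the gains observed there.

## 4 Consequences for observable error

Following Anonymous (2026), write $f-\pi(f)=B_fs+r_f$, where $B_f=\mathrm{Cov}_\pi(f,s)\mathrm{Cov}_\pi(s)^{-1}$. After discarding $b\le n/2$ states, the score component of the estimation error is $B_f(T_n-T_b)/(n-b)$. Condition (2) makes $\alpha_k/k$ nonincreasing, so $k^2\mathcal E_k$ is nondecreasing. Theorem 2 therefore gives

$$\Big\|\frac{B_f(T_n-T_b)}{n-b}\Big\|_p^2\le C|B_f|^2\mathcal E_n.$$

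For Gaussian targets, the sample mean is $-Q^{-1}\theta_n$, so its mean squared error has exact order $\mathcal E_n$. Taking $p=4$ in (9) also proves $\mathbb E|\theta_n|^4\le C/n^2$, which the earlier residual analysis had to assume.

The faster rates concern the score component only. By (10), order $n^{-2}$ requires tilts that do not vanish, and such tilts can bias the average of $r_f$.

## 5 Conclusion

The gain from score repulsion is governed by $\min\{\alpha_n,nr^2,n\}$. For MALA on smooth strongly log concave targets, this quantity gives matching bounds at every horizon, and no tilt rule of the same size improves their order. For Gaussian targets, the bounds are uniform over all caps. We have not determined whether that uniformity extends to every target satisfying (4).

## A Proof of the general history bound

Pemantle & Rosenthal (1999) derive moment bounds from a constant negative drift, and Ramponi et al. (2009) apply them to saturated feedback. We adapt this idea to a drift that holds outside a random radius whose moments are bounded only unconditionally.

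### A.1 Proof of Lemma 1

For vectors $x,y$, let $t=\min\{1,r/|x|\}$. We claim that $|\Pi_rx-\Pi_ry|\le2t|x-y|$. If $t=1$, this follows from nonexpansiveness. Otherwise $\Pi_rx=tx$, and it suffices to show $|ty-\Pi_ry|\le t|x-y|$. For $|y|\ge r$, the left side equals $t\big||y|-|x|\big|$. For $|y|<r$, it is at most $(1-t)r=t(|x|-r)\le t|x-y|$.

Take $x=\alpha_k\theta_k$ and $y=\alpha_{k+1}\theta_{k+1}$. Then $t\alpha_k=\tilde\alpha_k$, and (1) and (2) give $|x-y|\le a_k\alpha_k(|s(X_{k+1})|+|\theta_k|+|\theta_{k+1}|)$. ∎

### A.2 The corrected weighted sum

Fix $n$ and put $a=a_{n-1}$. Define

$$\Gamma_k=\prod_{j=k}^{n-1}(1-a_j),\qquad w_k=a_k\Gamma_{k+1},\qquad \beta_k=\alpha_k/\Gamma_k,\qquad Y_k=\Gamma_k\theta_k,$$

with $\beta_0=\infty$ if $a_0=1$. Condition (2) and the identity $w_k=\Gamma_{k+1}-\Gamma_k$ give

$$0<w_0\le\dots\le w_{n-1}=a,\qquad \sum_{k<n}w_k\le1,\qquad \beta_k\ge\alpha_n.$$

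Moreover, $Y_{k+1}=Y_k+w_ks(X_{k+1})$ and $Y_n=\theta_n$. Write $G_k=G_{u_k}(X_k)$ and set

$$E_k=\sum_{j<k}w_j(G_{j+1}-G_j),\qquad Z_k=Y_k+E_k.$$

Summation by parts gives $\|E_k\|_q\le2aB$. Let $\Delta_k=G_{k+1}-G_{u_k}(X_{k+1})$ and $D_k=b_k+\Delta_k$. By (5),

$$Z_0=0,\qquad Z_{k+1}=Z_k+w_k(D_k+M_{k+1}).$$

Since $D_k=s(X_{k+1})+G_{k+1}-G_k-M_{k+1}$, we have $\|D_k\|_q\le3B+\sigma$. Define

$$\xi_k=|E_k|+a\big(|D_k|+|M_{k+1}|\big)+2a\big(|s(X_{k+1})|+|\theta_k|+|\theta_{k+1}|\big)$$

and $J_k=\max\{K(X_k),K(X_{k+1})\}/\kappa\ge1$. Convexity gives $\|\theta_k\|_q\le B$, so $\|\xi_k\|_q\le11a(B+\sigma)$. Hölder's inequality gives $\|J_k\xi_k\|_{p+2}\le22aH$.

Put $\delta_k=|u_{k+1}-u_k|$. Lemma 1 and $a_k\Gamma_k\le a$ imply $\Gamma_k\delta_k\le\tilde\alpha_k\xi_k$. Together with Assumption 1, this gives

$$|Y_k|\delta_k\le|u_k|\xi_k,\quad \delta_k\le\min\{\beta_k\xi_k,2r\},\quad |b_k|\le\kappa J_k|u_k|,\quad |\Delta_k|\le\kappa J_k\delta_k.\tag{11}$$

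### A.3 Drift outside a random radius

Set

$$R=\sigma\sqrt{2a/m_n}+aH,\qquad v_k=\min\{\kappa w_k\beta_kR,\ \kappa w_kr,\ R\}.$$

Then $w_k^2\sigma^2\le Rv_k+w_kR^2$. Indeed, if $m_n\le2$, then $R^2\ge a\sigma^2$. If $m_n>2$, then $R^2\ge a\sigma^2/(m_n-1)$. In that case both $\kappa\alpha_nR^2$ and $\kappa rR$ are at least $a\sigma^2$, while $R\ge aH\ge a\sigma$.

For a constant $A\ge12$ chosen below, let

$$W_k=A\{J_k\xi_k+R(1+|M_{k+1}|^2/\sigma^2)\}.$$

It follows that

$$\|W_k\|_{p+2}\le24AR,\qquad w_k^2|M_{k+1}|^2\le W_k(v_k+w_kR)/A.\tag{12}$$

We now omit the index $k$ and write $M=M_{k+1}$. The following estimates are pathwise.

*Outside the radius.* Suppose $|Z|>W$. Then $|Y|\ge|Z|/2\ge R$, and $u$ points along $Y$ with length $\min\{\beta|Y|,r\}$. Hence $\hat v:=\kappa w|u|\ge v$. By (11), $\delta\le2|u|\xi/|Z|\le|u|$. Condition (6) gives

$$Z\cdot D=Y\cdot b+E\cdot b+Z\cdot\Delta\le\kappa|u|\big(-|Z|/2+3J\xi\big).$$

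Also, $w|D|\le\xi$ and $w|D|\le2J\hat v$. Therefore

$$wZ\cdot D\le-\hat v|Z|/4,\qquad w^2|D|^2\le2\hat v|Z|/A.\tag{13}$$

*Inside the radius.* Suppose $|Z|\le W$. Since $Y\cdot b\le0$, (11) gives $Z\cdot D\le\kappa J|u|\xi+\xi|D|$. Both $wZ\cdot D$ and $w^2|D|^2$ are consequently at most $2\kappa wW(|u|+\delta)$. Both are also at most $W^2$. From $|Y|\le2W$ and (11), we get $|u|+\delta\le3\min\{\beta W,r\}$. Since $W\ge R$,

$$\max\{wZ\cdot D,\ w^2|D|^2\}\le6vW^2/R.\tag{14}$$

### A.4 A test function with shrinking width

Define

$$\ell_k=R+\frac18\sum_{j=k}^{n-1}v_j,\qquad \chi_k(t)=\frac{t^p}{t^2+\ell_k^2},\qquad \Psi_k(z)=|z|^2\chi_k(|z|).$$

The function $\chi_k$ is increasing, with $\chi_k(2t)\le2^p\chi_k(t)$. Differentiation gives $\nabla\Psi_k(z)=\lambda\chi_k(|z|)z$ for a scalar $\lambda\in[p,p+2]$, and $\|\nabla^2\Psi_k(z)\|\le C_p\chi_k(|z|)$. Since $v_k\le R$, we have $\ell_k\le2\ell_{k+1}$ and $\Psi_{k+1}\le4\Psi_k$. Finally,

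$$\Psi_{k+1}(z)-\Psi_k(z)=\chi_{k+1}(|z|)\frac{|z|^2(\ell_k^2-\ell_{k+1}^2)}{|z|^2+\ell_k^2}\le\chi_{k+1}(|z|)\frac{|z|v_k}8.$$

Let

$$I_k=\Psi_{k+1}(Z_{k+1})-\Psi_k(Z_k)-w_k\nabla\Psi_{k+1}(Z_k)\cdot M_{k+1}.$$

The subtracted term is integrable and has mean zero. Because $|Z_{k+1}-Z_k|\le\xi_k$, Taylor's theorem gives a constant $c_p$ such that

$$I_k\le\chi_{k+1}(|Z|)\{\lambda wZ\cdot D+v|Z|/8\}+c_p\chi_{k+1}(|Z|\vee\xi)\,w^2(|D|^2+|M|^2).$$

Choose $A=\max\{12,8c_p\}$. If $|Z|>W$, then (12) and (13) yield

$$I_k\le\chi_{k+1}(|Z|)\big\{(-\tfrac12+\tfrac18+\tfrac38)\hat v|Z|+\tfrac18w|Z|^2\big\}\le w\Psi_k(Z).$$

If $|Z|\le W$, then (12) and (14) yield $I_k\le C_pW^{p+2}(v/R+w)/\ell_{k+1}^2$. Both upper bounds are nonnegative, so their sum bounds $I_k$ on every trajectory. Taking expectations,

$$\mathbb E\Psi_{k+1}(Z_{k+1})\le(1+w_k)\mathbb E\Psi_k(Z_k)+C_pR^{p+2}\frac{v_k/R+w_k}{\ell_{k+1}^2}.$$

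The error terms sum because

$$\sum_{k<n}\frac{v_k}{\ell_{k+1}^2}\le16\sum_{k<n}\Big(\frac1{\ell_{k+1}}-\frac1{\ell_k}\Big)\le\frac{16}R,\qquad \sum_{k<n}\frac{w_k}{\ell_{k+1}^2}\le\frac1{R^2}.$$

Since $\prod_k(1+w_k)\le e$, we obtain $\mathbb E\Psi_n(Z_n)\le C_pR^p$. Now $|z|^p\le R^p+2\Psi_n(z)$ and $\|\theta_n-Z_n\|_p\le2aB\le2R$. This proves Theorem 1. ∎

## B Verification for MALA

Throughout this appendix, $C$ denotes a polynomial constant and $V(x)=1+|x|$. Tilts satisfy $|u|\le r_0$ unless stated otherwise.

### B.1 Acceptance, moments, and score covariance

Acceptance bounds uniform in the state are known for untilted MALA (Liu & Tong, 2026; Qin, 2026). We derive one that includes the tilt. Write the candidate as $y=F(x)+\sqrt h\,\omega$, where $F=\mathrm{id}-\frac h2\nabla U$ and $\omega\sim\mathcal N(0,I)$. Put $\Delta=\nabla U(y)-\nabla U(x)$ and $\gamma=L/(4-hL)$.

The logarithm of the ratio in (3) is $\ell+u\cdot\Delta$. Expanding the Gaussian densities gives

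$$\ell=\{U(x)-U(y)-\nabla U(y)\cdot(x-y)\}-\tfrac{\sqrt h}2\,\omega\cdot\Delta-\tfrac h8|\Delta|^2.$$

For a convex function with an $L$-Lipschitz gradient, the expression in braces is at least $|\Delta|^2/(2L)$. Thus, for every $u\in\mathbb R^d$,

$$\ell+u\cdot\Delta\ge\frac{|\Delta|^2}{8\gamma}+\Big(u-\frac{\sqrt h}2\omega\Big)\cdot\Delta\ge-\gamma(4|u|^2+h|\omega|^2).\tag{15}$$

With $h'=h/(1+2\gamma h)$, the accepted part of the kernel therefore satisfies

$$P_u^{\rm acc}(x,\cdot)\ge\varepsilon\,\mathcal N(F(x),h'I).\tag{16}$$

The map $F$ fixes zero and is Lipschitz with constant $\rho=\max\{1-h\mu/2,\ hL/2-1\}<1$. For $j\ge1$, convexity gives $|y|^j\le\rho|x|^j+(1-\rho)^{1-j}|\sqrt h\,\omega|^j$. Since the mean acceptance probability is at least $\varepsilon$,

$$\mathbb E[\mathsf a_u(|y|^j-|x|^j)]\le-\varepsilon(1-\rho)|x|^j+C.$$

Iteration gives, for any adapted tilts in the ball,

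$$\sup_k\mathbb E[V(X_k)^j\mid X_0=x]\le CV(x)^j.\tag{17}$$

Next, $0\le U(x-u)-U(x)+u\cdot\nabla U(x)\le Lr_0^2/2$. Normalizing shows that

$$\varepsilon\le\pi_u(x)/\pi(x-u)\le1/\varepsilon.\tag{18}$$

Thus $\pi_u$ has all moments. Integrating the drift inequality above against $\pi_u$ gives $\pi_u(V^j)\le C$, and hence $\mathrm{Cov}_{\pi_u}(s)\preceq CI$. Gaussian tails also justify differentiation of $S$ under the integral.

For a unit vector $e$, integration by parts gives

$$\mathrm{Cov}_\pi\{e\cdot s(X+u),\,e\cdot s(X)\}=\mathbb E_\pi[e^{\mathsf T}\nabla^2U(X+u)e]\in[\mu,L].$$

The case $u=0$ bounds $\mathrm{Var}_\pi(e\cdot s)$ by $L$. Cauchy–Schwarz and (18) then give $\mathrm{Cov}_{\pi_u}(s)\succeq\kappa I$ with $\kappa=\varepsilon\mu^2/L$.

### B.2 Mixing at a fixed tilt

We follow the conductance method used by Dwivedi et al. (2019). It relies on two published facts.

- A $\mu$-strongly log concave law $\nu$ satisfies $\nu(A_3)\ge(\log2)\sqrt\mu\,\mathrm{dist}(A_1,A_2)\nu(A_1)\nu(A_2)$ for every measurable partition $A_1,A_2,A_3$ (Cousins & Vempala, 2014).
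- Let $P$ be reversible under $\nu$, with $\int_AP(x,A^c)\,d\nu\ge\Phi\,\nu(A)$ whenever $\nu(A)\le1/2$. Its spectrum on centered $L^2(\nu)$ is at most $1-\Phi^2/8$ (Lawler & Sokal, 1988).

By (18), the first inequality holds for $\pi_u$ with an extra factor $\varepsilon^3$. If $|x-x'|\le\sqrt{h'}$, then (16) and Pinsker's inequality give $\|P_u(x,\cdot)-P_u(x',\cdot)\|_{\rm TV}\le1-\varepsilon/2$. The same bound holds for $P_u^2$.

Given $A$ with $\pi_u(A)\le1/2$, set

$$A_1=\{x\in A:P_u^2(x,A^c)<\varepsilon/4\},\qquad A_2=\{x\notin A:P_u^2(x,A)<\varepsilon/4\},$$

and let $A_3$ be the remaining set. The overlap bound forces $\mathrm{dist}(A_1,A_2)\ge\sqrt{h'}$. Reversibility gives $\int_AP_u^2(x,A^c)\,d\pi_u\ge\varepsilon\pi_u(A_3)/8$.

If $\pi_u(A_1)\le\pi_u(A)/2$ or $\pi_u(A_2)\le\pi_u(A^c)/2$, then $\pi_u(A_3)\ge\pi_u(A)/2$. Otherwise isoperimetry gives $\pi_u(A_3)\ge\pi_u(A)/C$. Applying the second fact to $P_u^2$ shows that

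$$\|P_uf\|_{L^2(\pi_u)}\le e^{-1/C}\|f\|_{L^2(\pi_u)}\quad\text{whenever }\pi_u(f)=0.\tag{19}$$

To start from a point $x$, let $\mathsf r\le1-\varepsilon$ be its rejection probability. Decomposing at the first acceptance gives

$$P_u^k(x,\cdot)=\mathsf r^k\delta_x+\sum_{i<k}\mathsf r^iP_u^{\rm acc}(x,\cdot)P_u^{k-1-i}.$$

By (3), the density of $P_u^{\rm acc}(x,\cdot)$ relative to $\pi_u$ is at most $h^{-d/2}/\pi_u(x)$. By (4) and (18), this is at most $e^{CV(x)^2}$. Applying (19) to each centered density gives

$$\|P_u^k(x,\cdot)-\pi_u\|_{\rm TV}\le\min\{1,e^{CV(x)^2-k/C}\}.\tag{20}$$

### B.3 Proof of Proposition 1

Suppose $|f|\le V^j$. By Cauchy–Schwarz and the moment bounds, $|P_u^kf-\pi_u(f)|$ is at most $CV^j$ times the square root of (20). Summing over $k$,

$$\mathcal R_uf:=\sum_{k\ge0}\{P_u^kf-\pi_u(f)\}\quad\text{satisfies}\quad|\mathcal R_uf|\le CV^{j+2}.\tag{21}$$

Both $(I-P_u)\mathcal R_uf$ and $\mathcal R_u(I-P_u)f$ equal $f-\pi_u(f)$.

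For all $u,v\in\mathbb R^d$, we have $|\mathsf a_u-\mathsf a_v|\le\min\{1,L|u-v||y-x|\}$. Consequently,

$$|(P_u-P_v)f|\le C\min\{1,|u-v|\}V^{j+1}.\tag{22}$$

Set $g_u=\mathcal R_us-(\mathcal R_us)(0)$, so that $|g_u|\le CV^3$. Subtracting the Poisson equations gives

$$(I-P_u)(g_u-g_v)=(P_u-P_v)g_v+S(v)-S(u).$$

Hence $g_u-g_v=\psi-\psi(0)$, where $\psi=\mathcal R_u(P_u-P_v)g_v$. Use (21), (22), and the covariance upper bound. The functions $G_u=P_ug_u=g_u-s+S(u)$ then satisfy

$$|G_u|\le CV^3,\qquad |G_u-G_v|\le CV^6|u-v|.\tag{23}$$

Take $K=CV^6$. The covariance bounds give (6), and (17) gives (7). This proves Proposition 1. ∎

Theorem 1 now gives the upper bound in Theorem 2(a), since $n^{-2}\le2\mathcal E_n$.

For a fixed preconditioner $\mathsf M$, impose the Hessian bounds in (4) on $\mathsf M^{1/2}\nabla^2U\,\mathsf M^{1/2}$. The estimates above and Proposition 2 concern arbitrary tilts in a ball. They transfer under $x\mapsto\mathsf M^{-1/2}x$ and $u\mapsto\mathsf M^{-1/2}u$, with constants that also depend on $\mathsf M$.

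## C Gaussian targets with an arbitrary cap

Let $s(x)=-Qx$ and $|z|_Q^2=z^{\mathsf T}Qz$. Constants in this appendix depend only on $Q,h,x_0$ and moment orders.

### C.1 A restoring drift from rejections

Write $u=\lambda e$ with $|e|_Q=1$ and $\lambda\ge1$. For a constant $\nu>0$, define

$$G_e^*(x)=-\tfrac2hx+\nu|x|e-s(x),\qquad b^*=P_u(s+G_e^*)-G_e^*.$$

Then $|b^*|\le CV$. We claim that there are $\nu>0$ and $\lambda_*\ge1$ such that

$$e^{\mathsf T}Qb^*(x)\le-\nu/2\quad\text{for all }x,\ e,\text{ and }\lambda\ge\lambda_*.\tag{24}$$

Put $\zeta=e^{\mathsf T}Q(y-x)$. The acceptance probability is $\mathsf a=1\wedge\exp(\ell+\lambda\zeta)$. Let $\mathsf r=\mathbb E(1-\mathsf a)$. Since $s(x)=\frac2h\mathbb E(y-x)$,

$$e^{\mathsf T}Qb^*(x)=\tfrac2h\mathbb E[(1-\mathsf a)\zeta]+\nu\,\mathbb E[\mathsf a(|y|-|x|)].$$

By (15) at zero tilt, $\mathsf a<1$ implies $\zeta<\gamma h|\omega|^2/\lambda$. Thus $\mathbb E[(1-\mathsf a)\zeta_+]\le C/\lambda$.

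The Gaussian variable $\zeta$ has variance in $[h\mu,hL]$, so its density is bounded. For every $t>0$, it follows that $\mathbb E[(1-\mathsf a)|\zeta|]\ge t(\mathsf r-Ct)$. Optimize over $t$ and use $\zeta=2\zeta_+-|\zeta|$. For some $c>0$,

$$e^{\mathsf T}Qb^*(x)\le C/\lambda-c\,\mathsf r^2+\nu\{\sqrt{hd}-(1-\rho)(1-\mathsf r)|x|\}.\tag{25}$$

Let $x_*=2(\sqrt{hd}+1)/(1-\rho)$. If $|x|\ge x_*$ and $\mathsf r\le1/2$, the right side of (25) is at most $C/\lambda-\nu$.

In all other cases, $\mathsf r\ge\mathsf r_*$ for a constant $\mathsf r_*>0$. It suffices to check $|x|<x_*$. There $\ell=\frac h8(|Qx|^2-|Qy|^2)$ is bounded above by a constant $C_*$, and $\zeta$ has bounded mean. The event $\zeta\le-C_*-1$ has probability bounded below and forces $\mathsf a\le\exp(-1)$.

Choose $\nu=c\,\mathsf r_*^2/(\sqrt{hd}+1)$. The right side of (25) is then always at most $C/\lambda-\nu$, which proves (24).

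### C.2 Joining the two corrections

Set $\varrho=2\lambda_*$ and $r_0=\varrho/\sqrt\mu$. Caps $r\le r_0$ fall under part (a), so assume $r>r_0$. Let $\bar u_k$ be the radial projection of $\alpha_k\theta_k$ onto $\{|u|_Q\le\varrho\}$. The actual tilt $u_k$ has the same direction and is at least as long. It equals $\bar u_k$ whenever $|\bar u_k|_Q<\varrho$.

For $|u|_Q\le\varrho$, use the functions $G_u$ of Appendix B to define

$$\bar G_u=(1-\phi)G_u+\phi\,G^*_{u/|u|_Q},\qquad \phi=(|u|_Q/\lambda_*-1)_+.$$

This family satisfies (23). Insert $\bar G_{\bar u_k}$ in (5). If $\phi<1$, then $u_k=\bar u_k$, and the first component has conditional mean $S(\bar u_k)=-Q\bar u_k$. If $\phi>0$, then (24) applies to the actual tilt. Hence

$$\bar u_k^{\mathsf T}Qb_k\le-\min\{\mu,\nu/(2\varrho)\}\,|\bar u_k|_Q^2,\qquad |b_k|_Q\le CV(X_k)|\bar u_k|_Q.$$

Thus (6) holds in the $Q$ inner product for the sequence $\bar u_k$, with cap $\varrho$ and $K=CV^6$. It remains to bound the moments of $X_k$, because (17) is not uniform in the cap.

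### C.3 Uniform moments of the state

Fix $n$ and let $\mathsf m=\max_{k\le n}\|V(X_k)\|_{48}$. This is finite because $|X_{k+1}|\le|X_k|+\sqrt h|\omega_{k+1}|$. For $q=8$, condition (7) holds with $\sigma=B=C\mathsf m^3$ and $\bar K=C\mathsf m^6$. Theorem 1 gives

$$\mathbb E|T_k|^2\le C\mathsf m^{18}(1+k/\alpha_k),\qquad k\le n.$$

If $|u_k|>1$ and $|T_k|>t\ge1$, then $|T_k|^2>t\max\{1,k/\alpha_k\}$. Therefore

$$\mathbb P(|u_k|>1,\ |T_k|>t)\le C\mathsf m^{18}/t.\tag{26}$$

We show that a large state requires many such events. Fix $N\le n$ and a sufficiently large integer $z>|x_0|$. Put $\tau=4^z$. Outside an event of probability $Ce^{-z}$, the last $\min\{\tau,N\}$ proposal noises up to time $N$ all satisfy $\sqrt h|\omega|\le(1-\rho)z/2$.

Suppose these noise bounds hold and $|X_N|\ge z$. Within this window, a state of norm below $z$ can be followed only by states of norm below $z$. Every state in the window therefore has norm at least $z$, which forces $N>\tau$. Each acceptance multiplies the norm by at most $\rho'=(1+\rho)/2$. More than $z$ acceptances would imply $|X_{N-\tau}|\ge(\rho')^{-z}$, an event of probability at most $\mathsf m(\rho')^z$.

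It remains to consider at most $z$ acceptances. We count three kinds of indices in $\{N-\tau,\dots,N-1\}$.

1. Consider indices with $|u_k|\le1$ that are preceded by at most $z$ acceptances in the window. Membership is $\mathcal F_k$-measurable. Each such index has acceptance probability at least $1/C$ by (16), and at most $z+1$ of them result in acceptance. Their expected number is at most $C(z+1)$. They number at least $\tau/4$ with probability at most $Cz4^{-z}$.

2. The window splits into at most $z+1$ intervals on which the state is constant. On each, $T_k$ moves along a line with steps of length at least $\mu z\ge1$. Thus $|T_k|\le2^z$ at no more than $(z+1)(2^{z+1}+1)\le\tau/4$ indices.

3. Outside the exceptional event in item 1, at least $\tau/2$ indices satisfy both $|u_k|>1$ and $|T_k|>2^z$. By (26) and Markov's inequality for their count, this has probability at most $C\mathsf m^{18}2^{-z}$.

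Combining these bounds gives $\mathbb P(|X_N|\ge z)\le C\mathsf m^{18}e^{-z/C}$. After enlarging $C$, this holds for all real $z\ge0$. Integration yields

$$\max_{N\le n}\|X_N\|_j\le C_j(1+\log\mathsf m),\qquad j\ge1.$$

Taking $j=48$ gives $\mathsf m\le C(1+\log\mathsf m)$, and hence $\mathsf m\le C$. All state moments are therefore bounded uniformly in the horizon, schedule, and cap. Condition (7) now holds at every order, and Theorem 1 proves the upper bound in Theorem 2(b). ∎

## D Lower bounds

### D.1 Proof of Proposition 2

We use only two properties of the adaptive chain: uniformly bounded state moments, and an unconditional acceptance probability of at least $\varepsilon'>0$ at each step. For bounded tilts, (16) and (17) provide both, with $\varepsilon'=\varepsilon$.

First we bound $\|T_n\|_2$ away from zero. By strong convexity, the set $\{y:|T_{n-1}+s(y)|\le t\}$ has diameter at most $2t/\mu$. Its conditional proposal probability is at most $t/(\mu\sqrt h)$. Taking $t=\varepsilon'\mu\sqrt h/2$ gives $\mathbb P(|T_n|>t)\ge\varepsilon'/2$. Hence

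$$\|T_n\|_2\ge1/C.\tag{27}$$

Next let $1\le N\le n/2$ and $\eta=\eta_n$. For a function $f$ of polynomial growth, set $\hat f=\mathcal R_0f$. The Poisson equation at zero tilt gives

$$\sum_{k=n-N+1}^n\{f(X_k)-\pi(f)\}=\mathcal M_f+\mathcal J_f,\tag{28}$$

where

$$\mathcal M_f=\sum_{k=n-N}^{n-1}\{\hat f(X_{k+1})-P_{u_k}\hat f(X_k)\},$$

$$\mathcal J_f=P_0\hat f(X_{n-N})-P_0\hat f(X_n)+\sum_{k=n-N}^{n-1}(P_{u_k}-P_0)\hat f(X_k).$$

Burkholder's inequality gives $\|\mathcal M_f\|_4\le C\sqrt N$. Equation (22) and Hölder's inequality give $\|\mathcal J_f\|_{4/3}\le C(1+N\eta)$.

Let $\varphi=P_0|\hat s|^2-|P_0\hat s|^2$. The function $\hat s$ is centered, and $(I-P_0)\hat s=s$ gives $\|\hat s\|_{L^2(\pi)}\ge\|s\|_{L^2(\pi)}/2\ge\sqrt\mu/2$. By (19), $\pi(\varphi)\ge1/C$. Compare the conditional variances in $\mathcal M_s$ with $\varphi(X_k)$ using (22), and then take expectations in (28) with $f=\varphi$. This gives

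$$\mathbb E|\mathcal M_s|^2\ge N/C-C(1+N\eta).$$

Since $T_{n-N}$ is orthogonal to $\mathcal M_s$,

$$C\sqrt N\,\|T_n\|_2\ge\mathbb E[T_n\cdot\mathcal M_s]=\mathbb E|\mathcal M_s|^2+\mathbb E[\mathcal J_s\cdot\mathcal M_s]\ge N/C-C\sqrt N(1+N\eta).$$

Thus $\|T_n\|_2\ge\sqrt N/C_1-C_1(1+N\eta)$ for a constant $C_1$. Set $N_*=\min\{n/2,(2C_1^2\eta)^{-2}\}$ and $N=\lfloor N_*\rfloor$. We obtain $\sqrt{N_*}\le C(1+\|T_n\|_2)$, which is also true when $N_*<1$. Together with (27), this gives $\mathbb E|T_n|^2\ge N_*/C$ and proves (10). ∎

### D.2 The lower bounds in Theorem 2

Inequality (10) also holds in case (b). Appendix C supplies the state moments. On the event $\zeta\ge0$, (15) gives $\mathsf a\ge\exp(-\gamma h|\omega|^2)$ for a tilt of any size. For $x$ in a fixed ball, this event is a half space for $\omega$ at bounded distance from zero. Acceptance is therefore bounded below on that ball. A sufficiently large ball contains each $X_k$ with probability at least $1/2$, which supplies $\varepsilon'$.

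In both cases, $\eta_n^2\le\min\{r^2,1\}$. Consider $n/2\le k\le n$. If $\alpha_k\le k\min\{r^2,1\}$, the upper bound in (9) gives $\mathbb E|u_k|^2\le C\alpha_k^2\mathcal E_k\le C\alpha_k/k$. Otherwise $\min\{r^2,1\}<\alpha_k/k$. Since $\alpha_k/k\le2\alpha_n/n$,

$$n\eta_n^2\le C\min\{\alpha_n,nr^2,n\}.$$

Substitution in (10) completes the proof of Theorem 2. ∎

### D.3 Proof of Proposition 3

Exact draws give $s(X_{k+1})=-\kappa u_k+M_{k+1}$, with independent $M_{k+1}\sim\mathcal N(0,\kappa I)$. The initial state is irrelevant, so take $X_0=0$. Assumption 1 holds with $G_u=0$, $K=\kappa$, and $\sigma=B=C\sqrt{\kappa d}$. Theorem 1 gives the upper bound.

Let $\eta^2=\max_{n/2\le k\le n}\mathbb E|u_k|^2$. The case distinction in Appendix D.2 gives $n\kappa\eta^2/d\le C\min\{\kappa\alpha_n,n\delta^2\}$. For $N\le n/2$,

$$T_n+\kappa\sum_{k=n-N}^{n-1}u_k=T_{n-N}+\sum_{k=n-N}^{n-1}M_{k+1}.$$

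Orthogonality therefore gives $\|T_n\|_2\ge\sqrt{N\kappa d}-N\kappa\eta$. The last innovation alone gives $\mathbb E|T_n|^2\ge\kappa d$. Taking $N=\lfloor\min\{n/2,d/(4\kappa\eta^2)\}\rfloor$ proves the lower bound. ∎

### D.4 Proof of Proposition 4

Let $\Phi=\frac h8|s|^2$. With a fixed preconditioner $\mathsf M$, use $\Phi=\frac h8s^{\mathsf T}\mathsf Ms$ instead. This polynomial satisfies $1+\Phi\asymp V^6$. The density of an accepted move is

$$\min\{q_0(y\mid x),\ q_0(x\mid y)\pi_u(y)/\pi_u(x)\}.$$

Both $\log q_0(y\mid x)+\Phi(x)$ and $\log\{\pi_u(y)/\pi_u(x)\}$ are $O(V(x)^4+V(y)^4)$, uniformly for $|u|\le r$. With $\Phi_*=\max\{\Phi(x),\Phi(y)\}$, the accepted density is therefore

$$\exp\{-\Phi_*+O(1+\Phi_*^{2/3})\}.\tag{29}$$

Let $A_t=\{\Phi\ge t\}$ for large $t$. Sublevel sets of $\Phi$ have polynomially growing volume. Summing (29) over $\{\Phi<t\}$ and the unit level bands above it bounds the probability of any move from $x\in A_t$ by $\exp(-t+Ct^{2/3})$.

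The band $\{t\le\Phi\le t+1\}$ contains a ball of radius $t^{-C}$, because $\nabla\Phi$ has polynomial growth. By (29), the probability of entering $A_t$ from any outside state is at least $\exp(-t-Ct^{2/3})$.

Choose $t=\log n+C'(\log n)^{2/3}$ with $C'$ sufficiently large. For large $n$, the move probability within $A_t$ is at most $1/(4n)$. The entry probability is at least $\epsilon_n/n$, where $\epsilon_n=\exp\{-C''(\log n)^{2/3}\}$. The chain enters by time $n$ with probability at least $\epsilon_n/2$. It then remains at its entry state through time $2n$ with conditional probability at least $1/2$.

On this event, $|2\theta_{2n}-\theta_n|=|s(X_n)|\ge1$. Hence $5(\mathbb E|\theta_n|^2+\mathbb E|\theta_{2n}|^2)\ge\epsilon_n/4$. ∎
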